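# Trimming on the Ideal Weights and Its Implications for Design Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming is meant to remove treated units that have no comparable controls. Under unmeasured confounding these are the units with extreme *ideal* weights, so the confounder determines the target population as well as the bias. We ask what this does to design sensitivity. We derive sharp bounds for estimands that retain units according to their ideal weights, and compute the resulting design sensitivities in an additive-error favorable situation. Under the variance-based sensitivity model, trimming makes design sensitivity cubic rather than quadratic in a small effect, and keeps it bounded away from one for a large effect. Under the marginal sensitivity model with normal errors, trimming, capping and overlap weighting all reduce a large design sensitivity to its fourth root, to leading order in the exponent. For small effects we characterize the smooth rules that lose nothing; capping and overlap weighting are among them.

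## 1 Introduction

Weighted observational studies face two distinct threats: unmeasured confounding and poor overlap. Researchers usually meet the first with a sensitivity analysis, and the second by trimming or down-weighting units with extreme propensity scores (Crump et al., 2009; Li et al., 2018). Huang, Soriano and Pimentel (2023) connected the two by extending design sensitivity (Rosenbaum, 2004) to weighted estimators. In their application, trimming three observations raised the variance-based design sensitivity from 0.01 to 0.11.

Their analysis trims on weights computed from the observed covariates. If a confounder is omitted, however, overlap is governed by the ideal weights, which also condition on that confounder. Huang et al. observe that trimming on the ideal weights would require different bounds, and leave these open. We supply the bounds in order to answer a design question: *is an effect on the population with true overlap easier or harder to defend than the original effect?* One might expect it to be easier, since no retained control can carry a large weight. In the favorable situation of Huang et al.'s simulations, it is harder.

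We make two contributions. First, we obtain sharp bounds for a general class of estimands defined through the ideal weights, under a general class of sensitivity models. The bound is the best of a family of augmented weighted contrasts, in which the outcome model may depend on the ideal weight. For trimming under the marginal sensitivity model it has an explicit form.

Second, we determine what these estimands cost in design sensitivity. We compare trimmed and untrimmed designs at every effect size, and derive exact leading terms for small and large effects. Because the bounds are sharp, no valid test can avoid these losses.

Section 2 gives notation and reviews earlier work. Section 3 develops the sensitivity analysis, and Section 4 compares design sensitivities. Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in Appendix A.

## 2 Background

### 2.1 Set-Up, Notation, and Assumptions

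We observe independent copies of $(X,Z,Y)$, where $X$ is a covariate vector, $Z$ is a binary treatment and $Y=Y(Z)$. A confounder $U$ is unobserved. We write $P_z$, $\mathbb E_z$ and $\operatorname{var}_z$ for probabilities, expectations and variances given $Z=z$.

**Assumption 1 (Ignorability and Overlap).** $(Y(1),Y(0))$ is independent of $Z$ given $(X,U)$. Moreover, $0<\Pr(Z=1\mid X)<1$ and $\Pr(Z=1\mid X,U)<1$.

The observed weight $w(X)$ is the density of $X$ among the treated relative to the controls. The ideal weight $w^*(X,U)$ is the corresponding density of $(X,U)$. Both are odds of treatment, normalized to have mean one among the controls, and $\mathbb E_0(w^*\mid X)=w$. We treat $w$ as known.

**Assumption 2 (Moments).** $\mathbb E Y^2<\infty$ and $0<\operatorname{var}_0(w)<\infty$.

### 2.2 Review: Sensitivity Models and Sharp Bounds

We consider sensitivity models of the form
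$$\mathbb E_0\,\psi(X,w^*)\le\delta,\qquad \delta>0. \tag{1}$$
The penalty $\psi(x,v)\in[0,\infty]$ is measurable, lower semicontinuous in $v$, and zero at $v=w(x)$. We also require
$$\mathbb E_0\sup_{v\ge0}\{cv(1+|Y|)-\psi(X,v)\}<\infty\quad\text{for every }c>0. \tag{2}$$
Both models studied by Huang et al. qualify.

- The **marginal sensitivity model** (Tan, 2006; Zhao et al., 2019) takes $\psi=0$ on $[w/\Lambda,\Lambda w]$ and $\psi=\infty$ elsewhere. The value of $\delta$ is then irrelevant.
- The **variance-based sensitivity model** (Huang and Pimentel, 2025) takes $\psi=(v-w)^2$. Its usual parameter is $R^2=\delta/(\delta+\operatorname{var}_0 w)$.

Sharp bounds are available when the target population is fixed. Dorn and Guo (2023) and Dorn et al. (2025) treat the marginal sensitivity model, Dorn and Yap (2023) treat general linear estimators, and Zhang and Zhao (2022) treat a second-moment constraint. Ji et al. (2023) show how feasible dual solutions give valid inference on partially identified effects, an idea we use below. Miao et al. (2025) use first-order sensitivity to guide design, as we do for small effects.

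The closest work is Cui and Li (2025), who bound the overlap-weighted effect defined by the ideal propensity score. Their program balances prespecified functions of $X$. Their model also lets a fraction of units be arbitrarily confounded, which (2) excludes. We obtain sharpness by balancing all functions of $(X,w^*)$. To our knowledge, neither sharp bounds nor design sensitivities have previously been derived for such estimands.

### 2.3 From Observed to Ideal Weights

A *retention rule* is a function $f:[0,\infty)\to[0,1]$, not identically zero. It defines the estimand
$$\tau_f^*:=\frac{N}{\mathbb E_1f(w^*)},\qquad N:=\mathbb E_1\big[f(w^*)\{Y(1)-Y(0)\}\big].$$
A treated unit receives weight $f(w^*)$, and a control receives $F(w^*)$, where $F(v):=vf(v)$. The rule $f\equiv1$ gives the average treatment effect on the treated (ATT). Other examples are
$$\text{trimming: } \mathbb 1\{v<m\},\qquad \text{capping: } \min(1,m/v),\qquad \text{overlap weighting: } \frac{m}{m+v}.$$
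For $m=\Pr(Z=0)/\Pr(Z=1)$, the last two give the matching weights of Li and Greene (2013) and the overlap weights of Li et al. (2018).

We allow trimming and any rule that is continuous on $[0,\infty]$. For trimming, units with $w^*=m$ may be placed on either side as a function of $(X,U)$. Formally, we split $m$ into a retained copy and a trimmed copy, which makes $f$ continuous. This convention does not change the bounds when $w$ has no atoms (Appendix A.1).

## 3 Sensitivity Analysis for Ideal-Weight Estimands

### 3.1 Sharp Bounds and Design Sensitivity

We test $H_0:N\le0$. Subtracting $t$ from the treated outcomes gives a test of $\tau_f^*\le t$. Let $\underline N$ be the infimum of $N$ over all laws of $(X,U,Z,Y(0),Y(1))$ that reproduce the observed law and satisfy Assumption 1 and (1).

Let $\mathcal G$ be the set of bounded measurable functions $g(x,v)$ that are continuous in $v\in[0,\infty]$. For $g\in\mathcal G$ and $\lambda>0$, define
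$$A:=\inf_v\{f(v)Y-g(X,v)\},\qquad B:=\sup_v\big\{v\,[f(v)Y-g(X,v)]-\lambda\psi(X,v)\big\},$$
where $v$ ranges over the values with $\psi(X,v)<\infty$. Both are functions of the observed data.

**Theorem 3.1 (Sharp Bound).** *The infimum $\underline N$ is attained, and*
$$\underline N=\sup_{g\in\mathcal G,\ \lambda>0}\big\{\mathbb E_1A-\mathbb E_0B-\lambda\delta\big\}.$$

The function $g$ acts as an outcome model in an augmented estimator. Every choice gives a valid bound, and good choices approach the sharp one. Researchers can therefore choose $(g,\lambda)$ at the design stage. They then reject when
$$\bar A_1-\bar B_0-\lambda\delta>\Phi^{-1}(1-\alpha)\,\widehat{\mathrm{se}}, \tag{3}$$
where $\bar A_1$ and $\bar B_0$ are the treated and control sample means, and $\widehat{\mathrm{se}}$ is the two-sample standard error.

Write $\Gamma$ for the sensitivity parameter, $\Lambda$ or $\delta$. For a given favorable situation, define $\tilde\Gamma:=\sup\{\Gamma:\underline N>0\}$.

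**Corollary 3.1 (Design Sensitivity).** *Consider either model of Section 2.2, and suppose $\mathbb E Y^4+\mathbb E_0(w^2Y^2)<\infty$. For any fixed $(g,\lambda)$, test (3) has asymptotic level $\alpha$. If $\Gamma<\tilde\Gamma$, some $(g,\lambda)$ gives power tending to one. If $\Gamma>\tilde\Gamma$, every test of asymptotic level $\alpha$ has limiting power at most $\alpha$.*

Thus $\tilde\Gamma$ is the largest design sensitivity available for the estimand.

### 3.2 Trimming in the Marginal Sensitivity Model

Let $Q_{z,x}$ be the quantile function of $Y$ given $Z=z$ and $X=x$. Put
$$L_x(s):=\int_0^sQ_{1,x}(t)\,dt,\qquad T_x(s):=\int_{1-s}^1Q_{0,x}(t)\,dt.$$

**Theorem 3.2 (Sharp Bound for Trimming).** *Suppose $w$ has no atoms and $\Lambda>1$, and write $c=m/w(x)$. Then $\underline N=\mathbb E_1\,n(X)$, where $n(x)=0$ if $c<1/\Lambda$, and*
$$n(x)=L_x(1)-\Lambda^{-1}T_x(1)-(\Lambda-\Lambda^{-1})\,T_x\big(\tfrac1{1+\Lambda}\big)\quad\text{if }c>\Lambda.$$
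*If $1/\Lambda<c<\Lambda$, then*
$$n(x)=\min_{0\le s\le\bar s}\big\{L_x(cs+a/\Lambda)-\Lambda^{-1}T_x(s+a)-(c-\Lambda^{-1})T_x(s)\big\}, \tag{4}$$
*where $a=(c-1)_+/(c-\Lambda^{-1})$ and $\bar s=\min\{1-a,\ (\Lambda-1)/(\Lambda-c)\}$.*

Units with $c>\Lambda$ are certainly retained, and their contribution is the bound of Dorn and Guo (2023). Near the cutoff, the confounder also decides who is retained. It keeps the lowest treated outcomes and the highest control outcomes, much as in Lee's (2009) bounds for sample selection. The minimization in (4) is convex and one-dimensional.

## 4 How Retention Rules Affect Design Sensitivity

We work in a favorable situation that includes Example 3.1 of Huang et al.

**Assumption 3 (Favorable Situation).** $Y=\mu(X)+\tau Z+u$ with $\tau>0$. The error $u$ is independent of $(X,Z)$ and has a positive symmetric density, variance $\sigma^2$ and quantile function $Q$. Under $P_0$, the weight $w$ has a continuous positive density $p$ on $(0,\infty)$.

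Assumption 3 describes the alternative only; the null hypothesis permits any effect heterogeneity. We write $\tilde\Lambda,\tilde\delta$ for the design sensitivities of the ATT, and $\tilde\Lambda_f^*,\tilde\delta_f^*$ for those of $\tau_f^*$. We write $\tilde\Lambda_f,\tilde\delta_f$ when the rule is applied to the observed weights, so that $f(w)$ replaces $f(w^*)$. All are defined through sharp bounds.

### 4.1 Trimming

**Theorem 4.1 (Ordering of Designs).** *For every $\tau>0$ and every cutoff $m>0$:*

*(a) Every rule satisfies $\tilde\Lambda_f^*\le\tilde\Lambda_f=\tilde\Lambda$. The inequality is strict for trimming.*

*(b) If $u$ is normal, then $\tilde\delta^*_{trim}<\tilde\delta_{trim}<\tilde\delta$. Moreover, $\tilde\delta_f^*\le\tilde\delta$ for every nonincreasing rule.*

**Remark.** Part (b) does not contradict the gains reported by Huang et al. They measure $R^2$ against the variance of the *retained* weights, so a given $R^2$ describes a different class of confounders after trimming. We hold the class fixed. Measuring $\delta$ against a different fixed variance can change the ordering of the $R^2$ values. It cannot change the exponent in Theorem 4.2(b) or remove the ceiling in Theorem 4.4(b).

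**Theorem 4.2 (Impact of Trimming at Small Effects).** *Let $\rho=P_1(w<m)$ and $J=\int_0^{1/2}\{2Q(1-t)\}^{3/2}(1-t)\,dt$. As $\tau\to0$,*

$$\text{(a)}\qquad \log\tilde\Lambda\sim\frac{\tau}{\mathbb E|u|},\qquad\log\tilde\Lambda^*_{trim}\sim\frac{\rho}{\rho+2m^2p(m)}\cdot\frac{\tau}{\mathbb E|u|};$$

$$\text{(b)}\qquad \tilde\delta\sim\frac{\tau^2}{\sigma^2},\qquad\tilde\delta^*_{trim}\sim\frac{\rho^3\,\tau^3}{12\,m^3p(m)^2J^2}.$$

Under the marginal sensitivity model, trimming costs a constant factor on the log scale. Under the variance-based model it costs a full power of $\tau$, at every cutoff. The reason is that units near the cutoff are cheap to move. Carrying a fixed share of those within distance $\epsilon$ across it uses a budget of order $\epsilon^3$, and creates a bias of order $\epsilon$. The same exponent appears in comparison inequalities for plug-in classifiers (Audibert and Tsybakov, 2007).

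### 4.2 Capping and Overlap Weighting

Smooth rules restore the quadratic rate, but not always the constant.

**Theorem 4.3 (Impact of Smooth Rules at Small Effects).** *Suppose $F(v)=vf(v)$ is Lipschitz on $[0,\infty)$, and let $\kappa(v)=|F'(v)|+v|f'(v)|$. As $\tau\to0$,*
$$\log\tilde\Lambda_f^*\sim\frac{\mathbb E_1f(w)}{\mathbb E_1\kappa(w)}\cdot\frac{\tau}{\mathbb E|u|},\qquad\tilde\delta_f^*\sim\frac{\{\mathbb E_1f(w)\}^2}{\mathbb E_0\,\kappa(w)^2}\cdot\frac{\tau^2}{\sigma^2}.$$
*For any rule, smooth or not, $\tilde\Lambda_f$ and $\tilde\delta_f$ obey the same formulas with $f$ in place of $\kappa$. Hence a smooth rule loses nothing to first order from using the ideal weights if and only if $f$ is nonincreasing and $F$ is nondecreasing.*

The condition says that raising a unit's odds of treatment never increases its weight as a treated unit, and never decreases its weight as a control. Capping and overlap weighting satisfy it. Smoothed trimming (Yang and Ding, 2018) fails it wherever the control weights fall toward zero. Among rules with control weights at most $m$, capping also retains the most.

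### 4.3 Large Effects

Say that a rule has *order* $\gamma\in(0,1)$ if $(1+v)^\gamma f(v)$ is bounded away from zero and infinity. Say that it has order $\gamma=1$ if $F$ is bounded and $f(0)>0$. Trimming, capping and overlap weighting all have order one.

**Theorem 4.4 (Impact at Large Effects).** *Let $\tau\to\infty$.*

*(a) If $u$ is normal, then $\log\tilde\Lambda\sim\tau^2/(2\sigma^2)$, and a rule of order $\gamma$ satisfies*
$$\frac{\log\tilde\Lambda_f^*}{\log\tilde\Lambda}\longrightarrow\begin{cases}1-\gamma,&0<\gamma\le1/2,\\[2pt] 1/(4\gamma),&1/2\le\gamma\le1.\end{cases}$$

*(b) $\tilde\delta$ and $\tilde\delta_{trim}$ tend to infinity, whereas $\tilde\delta^*_{trim}\to\mathbb E_0[w(m-w)_+]<\infty$.*

Every rule of order one therefore has $\tilde\Lambda_f^*=\tilde\Lambda^{1/4+o(1)}$, however generous its cutoff. The confounders responsible push most treated units out of the target population and leave behind a small group harmed by treatment. Researchers willing to assume a lower bound on $\mathbb E_1f(w^*)$ could exclude such confounders, but this would be an additional assumption.

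## 5 Illustration

Take equal arms, $X\mid Z=z\sim N(z,1)$ and standard normal errors. The propensity score is logistic, $w=e^{X-1/2}$ and $\operatorname{var}_0w=e-1$. The cutoffs $m=9$ and $m=4$ correspond to the propensity thresholds 0.9 and 0.8 used by Huang et al. Here
$$\rho=\Phi(\log m-\tfrac12),\qquad m^2p(m)=\phi(\log m-\tfrac12),\qquad \mathbb E_0[w(m-w)_+]=m\rho-e\,\Phi(\log m-\tfrac32),$$
and $J\approx1.08$. Table 1 evaluates the formulas of Section 4.

| | No trimming | Observed, $m=9$ | Ideal, $m=9$ | Observed, $m=4$ | Ideal, $m=4$ |
|---|---|---|---|---|---|
| $\log\tilde\Lambda$, $\tau\to0$ | $1.25\tau$ | $1.25\tau$ | $1.05\tau$ | $1.25\tau$ | $0.75\tau$ |
| $\log\tilde\Lambda$, $\tau\to\infty$ | $\tau^2/2$ | $\tau^2/2$ | $\tau^2/8$ | $\tau^2/2$ | $\tau^2/8$ |
| $\tilde R^2$, $\tau\to0$ | $0.58\tau^2$ | $0.53\tau^2$ | $37\tau^3$ | $0.40\tau^2$ | $1.2\tau^3$ |
| $\tilde R^2$, $\tau\to\infty$ | 1 | 1 | 0.79 | 1 | 0.54 |

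*Table 1: Leading terms of the design sensitivities under trimming on the observed or the ideal weights.*

The practical reach of the cubic law depends on the density of weights at the cutoff. The cubic term falls below the corresponding quadratic term at about $\tau=0.3$ when $m=4$, but only at about $\tau=0.015$ when $m=9$. With $m=4$, no effect of any size can be defended against $R^2=0.55$.

## 6 Conclusion

Defining the target population through the ideal weights gives a confounder a second way to explain an association: it can choose who is studied. We derived sharp bounds that account for this, and measured the resulting loss in design sensitivity. In the situations considered here, researchers who want a population with true overlap and expect a small effect should prefer capping or overlap weighting to trimming. At large effects, all three are much less robust than the ATT under the marginal sensitivity model.

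Two limitations suggest further work. Our comparisons assume a constant effect and symmetric errors independent of the covariates; trimming may help when extreme weights accompany noisy outcomes or weak effects. In addition, test (3) treats $w$ as known, and its standard error would need adjustment for estimated weights.

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

A *labeling* is a law of $(X,Z,Y,V)$, with $V\ge0$, that extends the observed law and satisfies
$$\mathbb E_1g(X,V)=\mathbb E_0[Vg(X,V)]\quad\text{for all bounded measurable }g. \tag{5}$$
Its *cost* is $\mathbb E_0\psi(X,V)$, and its *value* is $N(V):=\mathbb E_1[f(V)Y]-\mathbb E_0[F(V)Y]$. By (2), a labeling of finite cost has finite value.

**Lemma A.1 (Reduction to Labelings).** *The values of $N$ compatible with the observed law, Assumption 1 and (1) are exactly the values of labelings of cost at most $\delta$.*

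**Proof.** Given a confounder, $V=w^*$ satisfies (5), and ignorability gives $\mathbb E_1[f(w^*)Y(0)]=\mathbb E_0[F(w^*)Y]$.

Conversely, given a labeling, set $U=V$. Conditionally on $(X,V)$, draw $Z$, $Y(0)$ and $Y(1)$ independently. Here $Z$ keeps its conditional law, and $Y(z)$ has the law of $Y$ given $(X,V,Z=z)$; set $Y(1)=0$ where $V=0$. This reproduces the observed law and satisfies Assumption 1. By (5), $w^*=V$. $\square$

Condition (5) says that, given $X$, the law of $V$ among the treated has density $V/w$ relative to its law among the controls. Subject to this, labels may be attached to outcomes in any way. Fractions and ranks below are taken within an arm given $X$, with ties broken at random.

We use two operations that preserve (5).

- *Mixing* a labeling with the labeling $V=w$ changes cost and value linearly. In the variance-based model, a labeling with positive cost $\delta_0$ and negative value therefore shows that the design sensitivity is strictly below $\delta_0$.
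- *Splitting* replaces a control's label $v$ by an independent draw $v'$ with mean $v$. For a treated unit, the law of the draw is tilted by $v'/v$.

These operations justify our convention on ties. Suppose $w$ has no atoms. A retained label $m$ can then be split between $m-\epsilon^2d(X)$ and $m+\epsilon d(X)$, where $0<d(X)\le1$ is small enough to respect the allowed range. Cost and value change by $o(1)$ as $\epsilon\to0$, and mixing absorbs the extra cost. Strict trimming thus has the same infimum.

Under Assumption 3, $\mu(X)$ cancels by (5), so
$$N(V)=\tau\,\mathbb E_1f(V)-\Xi(V),\qquad\Xi(V):=\mathbb E_0[F(V)u]-\mathbb E_1[f(V)u]. \tag{6}$$
For a rule applied to the observed weights, the value is instead
$$\tau\,\mathbb E_1f(w)-\mathbb E_0[(V-w)f(w)u]. \tag{7}$$
Let $T(s)=\int_{1-s}^1Q(t)\,dt$. This function is concave and symmetric about $1/2$, with $T(0)=0$ and $2T(1/2)=\mathbb E|u|$. An event $D$ of probability $s$ satisfies $|\mathbb E(u\mathbb 1_D)|\le T(s)$, with equality when $D$ is either tail.

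### A.2 Theorem 3.1 (Sharp Bound) and Corollary 3.1

We use two standard results.

1. Let $\mathcal V$ be a compact metric space. The laws on $\mathbb R^k\times\mathcal V$ with a fixed first marginal form a weakly compact convex set. On this set, $\pi\mapsto\int h\,d\pi$ is lower semicontinuous whenever $h$ is measurable, lower semicontinuous in its second argument, and bounded below by an integrable function of its first (Valadier, 1990).
2. A function that is affine and continuous in each of two arguments, ranging over convex sets of which one is compact, satisfies the minimax identity (Sion, 1958).

**Proof of Theorem 3.1.** For a labeling of cost at most $\delta$, $\psi(X,V)$ is finite in both arms, and (5) gives
$$N(V)=\mathbb E_1[f(V)Y-g(X,V)]-\mathbb E_0\big[V\{f(V)Y-g(X,V)\}\big]\ge\mathbb E_1A-\mathbb E_0B-\lambda\delta.$$

For the converse, let $\mathcal V=[0,\infty]$, with $m$ split in the case of trimming. Set $\psi(x,\infty)=\infty$. By (2), $\psi(x,v)/v\to\infty$ for almost every $x$, so $\psi$ remains lower semicontinuous. Let $\Pi$ consist of the pairs $(\pi_1,\pi_0)$ of laws of $(X,Y,V)$ that have the observed $(X,Y)$-marginals and satisfy $\int\psi\,d\pi_0\le\delta$. This set is compact and convex. With $h_g=f(v)y-g(x,v)$, define
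$$\mathcal L(\pi,g)=\int h_g\,d\pi_1-\int vh_g\,d\pi_0.$$

The first integral is continuous in $\pi$ by result 1. For the second, (2) allows us to apply result 1 to $\pm vh_g+\epsilon\psi$, taken to be infinite at $v=\infty$. On $\Pi$ these integrals are within $\epsilon\delta$ of $\pm\int vh_g\,d\pi_0$. Both signs are therefore uniform limits of lower semicontinuous functions, and the second integral is continuous. Also, $\mathcal L$ is continuous in $g$ for the supremum norm.

Now $\sup_g\mathcal L(\pi,g)$ equals $N(V)$ if $\pi$ satisfies (5), and is infinite otherwise. Hence $\underline N$ is attained, and result 2 gives $\underline N=\sup_g\min_\pi\mathcal L(\pi,g)$.

Fix $g$. Minimizing over $\pi_1$ pointwise gives at most $\mathbb E_1A$. The maximum of $\int vh_g\,d\pi_0$ is a finite, nondecreasing, concave function of the budget, so it has a nonnegative supergradient at $\delta>0$. It therefore equals
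$$\inf_{\lambda>0}\Big\{\lambda\delta+\sup_{\pi_0}\int(vh_g-\lambda\psi)\,d\pi_0\Big\},$$
where $\pi_0$ now ranges over laws of finite cost. A measurable pointwise maximizer exists and has finite cost by (2), so the inner supremum is $\mathbb E_0B$. This gives the converse inequality. $\square$

**Proof of Corollary 3.1.** In both models $|A|\le C(1+|Y|)$ and $|B|\le C\{w(1+|Y|)+1+Y^2\}$ for some constant $C$. The central limit theorem thus applies to (3). Under $H_0$, the mean of its left side is at most $\underline N\le0$. For $\Gamma<\tilde\Gamma$, Theorem 3.1 provides $(g,\lambda)$ for which this mean is positive. For $\Gamma>\tilde\Gamma$, a minimizing confounder produces the observed law of the favorable situation while satisfying $H_0$. $\square$

### A.3 Theorem 3.2 (Sharp Bound for Trimming)

**Proof.** The constraints separate across $x$. Write $h=V/w$ and $K=f(V)$. We minimize $\mathbb E_1(KY\mid x)-\mathbb E_0(hKY\mid x)$.

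If $c<1/\Lambda$, then $K=0$. If $c>\Lambda$, then $K=1$. Splitting $h$ onto $\{1/\Lambda,\Lambda\}$ leaves the objective unchanged and gives $h=\Lambda$ to a fraction $1/(1+\Lambda)$ of controls. The minimum takes these to be the controls with the highest outcomes.

Suppose $1/\Lambda<c<\Lambda$. Split the retained values of $h$ onto $1/\Lambda$ and the retained copy of $c$, again leaving the objective unchanged. Let $a'$ and $s'$ be the fractions of controls at these two values. The retained fraction of the treated is $b=cs'+a'/\Lambda$. Trimmed controls have $c\le h\le\Lambda$, so
$$c(1-s'-a')\le1-b\le\Lambda(1-s'-a'). \tag{8}$$
By rearrangement, the objective is at least
$$L_x(b)-\Lambda^{-1}T_x(s'+a')-(c-\Lambda^{-1})T_x(s'). \tag{9}$$

The first inequality in (8) gives $a'\ge a$. Put $s=s'+(a'-a)/(c\Lambda)$. Then $b=cs+a/\Lambda$ and
$$s'\le s\le s+a\le s'+a',\qquad (c-\Lambda^{-1})(s-s')=\Lambda^{-1}\{(s'+a')-(s+a)\}.$$
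By concavity of $T_x$, replacing $(s',a')$ with $(s,a)$ does not increase (9). Also $s\le\bar s$. This follows from $s+a\le1$ when $c\ge1$, and from the second inequality in (8) when $c<1$.

Conversely, fix $s\in[0,\bar s]$. Retain the top fraction $s$ of controls with $h=c$, and the next fraction $a$ with $h=1/\Lambda$. Give any remaining controls the trimmed label $h=(1-b)/(1-s-a)$, which lies in $[c,\Lambda]$. Assign the retained labels to the lowest fraction $b$ of the treated. This attains the expression in (4), and its minimizer can be chosen measurably in $x$. $\square$

### A.4 Theorem 4.1 (Ordering of Designs)

**Proof of (a).** Let $s_\Lambda=1/(1+\Lambda)$. By the case $c>\Lambda$ above, the worst-case bias for a fixed population is, at every $x$,
$$\xi_\Lambda=(\Lambda-\Lambda^{-1})T(s_\Lambda)=(1-\Lambda^{-1})\,T(s_\Lambda)/s_\Lambda.$$
This increases continuously and strictly from $0$ to $\infty$. Hence $\tilde\Lambda_f=\tilde\Lambda$ is the root of $\xi_\Lambda=\tau$.

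Give the label $\Lambda w$ to the top fraction $s_\Lambda$ of controls and the top fraction $1-s_\Lambda$ of the treated. Give $w/\Lambda$ to all others. This satisfies (5). By symmetry of $u$, the mean effect in each of the two classes is
$$\tau+\frac{T(s_\Lambda)}{1-s_\Lambda}-\frac{T(s_\Lambda)}{s_\Lambda}=\tau-\xi_\Lambda.$$
At $\Lambda=\tilde\Lambda$ the value is therefore zero for every rule, so $\tilde\Lambda^*_f\le\tilde\Lambda$.

For trimming, fix $\Lambda_1\in(1,\tilde\Lambda)$ and put $s=s_{\tilde\Lambda}$, so that $T(s)/s>\tau$. Let $\Lambda_1<\Lambda<\tilde\Lambda$. Where $m<w<\Lambda_1m$, we have $a=0$ and $\bar s>1/2>s$. Then (4) and concavity give
$$n(x)\le cs\tau-T(cs)-cT(s)\le cs\{\tau-2T(s)/s\}\le-s\tau/\Lambda_1.$$
Elsewhere, the two-class labeling gives $n(x)\le\tau-\xi_\Lambda$, which tends to zero as $\Lambda\uparrow\tilde\Lambda$. Thus $\underline N<0$ for some $\Lambda<\tilde\Lambda$. $\square$

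**Proof of (b).** Take $\sigma=1$. We use Caffarelli's (2000) contraction theorem: if a law has a log-concave density relative to $N(0,1)$, the increasing map carrying $N(0,1)$ to it is 1-Lipschitz.

Let $H(a)=\mathbb E(u+a)_+$, and let $G_a$ be the increasing map to the density $(t+a)_+\phi(t)/H(a)$. The variable $G_a(u)+a$ has density proportional to $te^{at-t^2/2}$ on $t>0$. This is an exponential family, strictly stochastically increasing in $a$. Define $b(a)=\mathbb E\,G_a(u)=\Phi(a)/H(a)$. Then $b(a)>-a$ and
$$b'(a)=\operatorname{var}G_a(u)-1<0,$$
because $G_a$ is an increasing 1-Lipschitz map that is not a translation.

Let $S$ be either the whole covariate space or $\{w<m\}$. For $\eta>0$, define $a=a(w)$ by $\eta H(a)=w$. It is strictly increasing in $w$. Off $S$, put $V=w$. On $S$, put
$$V=\eta(u+a)_+\ \text{ for controls},\qquad V=\eta\{G_a(u)+a\}\ \text{ for treated units}.$$
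The control labels have the form found by Zhang and Zhao (2022). This is a labeling, and its cost $\delta_S$ lies in $(0,\eta^2]$. Its bias on $S$ is
$$\mathbb E_0(\mathbb 1_SVu)=\eta\,\mathbb E_0\{\mathbb 1_S\Phi(a)\}=\mathbb E_1\{\mathbb 1_Sb(a)\}.$$
This is continuous in $\eta$, with limits $0$ and $\infty$. Choose $\eta$ so that
$$\mathbb E_1\{\tau-b(a)\mid S\}=0. \tag{10}$$

On $S$, the control label maximizes $v(u+a)-v^2/(2\eta)$ over $v\ge0$. Any other labeling $V'$ has the same conditional mean $w$ among controls, so
$$\mathbb E_0\{\mathbb 1_S(V'-V)u\}\le\{\operatorname{cost}(V')-\delta_S\}/(2\eta).$$
By (7), $\delta_S=\tilde\delta$ for the first choice of $S$, and $\delta_S=\tilde\delta_{trim}$ for the second.

With the first choice, $\tau-b(a)$ is strictly increasing in $w$ and has mean zero under $P_1$. Its integral over $\{w<m\}$ is negative, and mixing gives $\tilde\delta_{trim}<\tilde\delta$.

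Finally, let $f$ be nonincreasing. By (5), the contribution of $S$ to $N(V)$ is
$$\mathbb E_1\big[\mathbb 1_S\,f(V)\{\tau+u-G_a(u)\}\big].$$
Given $X$, the factor $f(V)$ is nonincreasing in $u$, while $u-G_a(u)$ is nondecreasing by the contraction theorem. Chebyshev's covariance inequality bounds the contribution by $\mathbb E_1[\mathbb 1_S\,q(a)\{\tau-b(a)\}]$, where $q(a)=\mathbb Ef(\eta\{G_a(u)+a\})$.

The function $q$ is nonincreasing, and strictly decreasing for trimming. By (10) and the same inequality, the contribution is nonpositive, and negative for trimming. The first choice of $S$ gives $\tilde\delta_f^*\le\tilde\delta$. With the second, all units off $S$ are trimmed, and mixing gives $\tilde\delta^*_{trim}<\tilde\delta_{trim}$. $\square$

### A.5 Theorem 4.2 (Impact of Trimming at Small Effects)

The statements about the ATT are the case $f\equiv1$ of Theorem 4.3, proved below.

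**Proof of (a).** Set $\Lambda=e^\epsilon$ and $\tau=t\epsilon$, and let $\epsilon\to0$. Where $c>\Lambda$,
$$n(x)=\tau-\xi_\Lambda=\epsilon\{t-\mathbb E|u|+o(1)\}.$$
The band $1/\Lambda<c<\Lambda$ has $P_1$-probability $2\epsilon m^2p(m)+o(\epsilon)$. On it, the objective in (4) is $-2T(s+a)+o(1)$ uniformly. The range of $s+a$ contains $\Lambda/(1+\Lambda)$, which tends to $1/2$. Hence $n(x)=-\mathbb E|u|+o(1)$ uniformly on the band, and
$$\underline N/\epsilon\to\rho t-\{\rho+2m^2p(m)\}\,\mathbb E|u|.$$
The claim follows because $\underline N$ is monotone in $\Lambda$. $\square$

**Proof of (b).** Let $\Omega=m^{3/2}p(m)J$. Error terms below are uniform over labelings of cost at most $\delta$, as $\delta\to0$. We show that
$$\mathbb E_1f(V)=\rho+o(1),\qquad\sup_V\Xi(V)\sim(12\Omega^2\delta)^{1/3}. \tag{11}$$
Taking $\delta=t\tau^3$ in (6) then gives $\underline N/\tau\to\rho-(12\Omega^2t)^{1/3}$, which proves the claim.

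*Step 1: reduction to crossing probabilities.* Let $K=f(V)$, $K_0=\mathbb 1\{w<m\}$ and $C=|K-K_0|$. Put $r=\mathbb E_0(C\mid X)$ and $r_1=\mathbb E_1(C\mid X)=\mathbb E_0(VC\mid X)/w$. Crossing the cutoff requires $|V-w|\ge|w-m|$, so
$$\mathbb E_0C\le P_0(|w-m|\le\delta^{1/3})+\delta^{1/3}=O(\delta^{1/3}).$$
By Cauchy–Schwarz,
$$\mathbb E_1|r_1-r|\le\mathbb E_0(|V-w|C)=O(\delta^{2/3}).$$
Also $\mathbb E_1r=\mathbb E_0(wC)\to0$, which gives the first part of (11). Next,
$$\begin{aligned}\Xi(V)&=\mathbb E_0\{(V-w)Ku\}+\mathbb E_0\{w(K-K_0)u\}-\mathbb E_1\{(K-K_0)u\}\\&\le O(\delta^{1/2})+\mathbb E_1T(r)+\mathbb E_1T(r_1).\end{aligned}$$
Given $\epsilon>0$, choose $M$ with $\mathbb E(u^2\mathbb 1\{|u|>M\})\le\epsilon^2$. Then $|T(r_1)-T(r)|\le\epsilon|r_1-r|^{1/2}+M|r_1-r|$. Since $\epsilon$ is arbitrary,
$$\Xi(V)\le2\,\mathbb E_0\{wT(r)\}+o(\delta^{1/3}). \tag{12}$$
Equality holds in (12) when the crossing units come from the appropriate tails. Where $w<m$, these are the lowest controls and the highest treated units; where $w>m$, the reverse.

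*Step 2: the cost of crossing.* Cantelli's inequality gives
$$\operatorname{var}_0(V\mid X)\ge(w-m)^2\,\frac r{1-r}. \tag{13}$$
Equality is attainable when $|w-m|\le m/2$ and $r\le1/2$. Give the crossing units the copy of $m$ on the far side of the cutoff, and give the others $w-(m-w)r/(1-r)\ge0$.

*Step 3: optimization.* Put $k(t)=2Q(1-t)(1-t)^2$ and $d\nu=(1-t)^{-2}dt$. Then $\int_0^{1/2}k^{3/2}d\nu=J$, and
$$2wT(r)-\lambda(w-m)^2\frac r{1-r}=\int_0^r\{wk-\lambda(w-m)^2\}\,d\nu. \tag{14}$$
The function $k$ is positive and decreasing on $(0,1/2)$, and negative on $(1/2,1)$. Thus (14) is maximized at the point $r_\lambda\le1/2$ where the integrand changes sign.

Where $|w-m|>m/2$, the inequality $(y-z)_+\le y^2/(4z)$ bounds the maximum by $\frac9{4\lambda}\int_0^{1/2}k^2d\nu=O(1/\lambda)$. On $I=\{|w-m|\le m/2\}$, substitute $w=m+z/\sqrt\lambda$. Dominated convergence gives, as $\lambda\to\infty$,
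$$2\,\mathbb E_0\{\mathbb 1_IwT(r_\lambda)\}\sim2\Omega\lambda^{-1/2},\qquad\mathbb E_0\Big\{\mathbb 1_I(w-m)^2\frac{r_\lambda}{1-r_\lambda}\Big\}\sim\tfrac23\Omega\lambda^{-3/2}. \tag{15}$$
Choose $\lambda$ with $\frac23\Omega\lambda^{-3/2}=\delta$. Then (12)–(15) yield
$$\Xi(V)\le\lambda\delta+\tfrac43\Omega\lambda^{-1/2}+o(\delta^{1/3})=(12\Omega^2\delta)^{1/3}+o(\delta^{1/3}).$$

For the reverse inequality, choose $\lambda$ with $\frac23\Omega\lambda^{-3/2}=(1-\epsilon)\delta$. Use the labels of Step 2 with $r=r_\lambda\mathbb 1_I$, attached to the tails as in Step 1. By (15), the cost is eventually below $\delta$, and $\Xi(V)\sim\{12\Omega^2(1-\epsilon)\delta\}^{1/3}$. Letting $\epsilon\to0$ proves (11). $\square$

### A.6 Theorem 4.3 (Impact of Smooth Rules at Small Effects)

**Proof.** Since $F$ is Lipschitz, $\mathbb E_1f(V)=\mathbb E_0F(V)\to\mathbb E_1f(w)$ uniformly as $\Lambda\to1$ or $\delta\to0$. By (6), it suffices to show that, in the two models respectively,
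$$\sup_V\Xi\sim\log\Lambda\cdot\mathbb E|u|\,\mathbb E_1\kappa(w),\qquad\sup_V\Xi\sim\sigma\{\delta\,\mathbb E_0\kappa(w)^2\}^{1/2}. \tag{16}$$
We start from
$$\Xi(V)=\mathbb E_0[\{F(V)-F(w)\}u]-\mathbb E_1[\{f(V)-f(w)\}u]. \tag{17}$$

*Upper bounds.* Both $F'$ and $vf'=F'-f$ are bounded in absolute value, say by $M$. Since $|\log(v/w)|\le|v-w|/\sqrt{vw}$, the quotients
$$\frac{|F(v)-F(w)|}{|v-w|}\qquad\text{and}\qquad\frac{\sqrt{vw}\,|f(v)-f(w)|}{|v-w|}$$
are at most $M$. Let $\kappa_\epsilon(w)$ be the sum of their suprema over $0<|v/w-1|\le\epsilon$. Then $\kappa_\epsilon\le2M$, and $\kappa_\epsilon\to\kappa$ almost everywhere as $\epsilon\to0$.

In the marginal sensitivity model with $\Lambda=1+\epsilon$, (17) is at most $\epsilon\sqrt\Lambda\,\mathbb E|u|\,\mathbb E_1\kappa_\epsilon(w)$, as required.

In the variance-based model, fix $\epsilon$ and let $D=\{|V/w-1|>\epsilon\}$. Both $P_0(D)$ and $P_1(D)=\mathbb E_0(V\mathbb 1_D)$ tend to zero uniformly as $\delta\to0$. By (5) and Cauchy–Schwarz, $D$ contributes at most
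$$M\sqrt\delta\,\big[\{\mathbb E_0(u^2\mathbb 1_D)\}^{1/2}+\{\mathbb E_1(u^2\mathbb 1_D/w)\}^{1/2}\big]$$
to (17). This is $o(\sqrt\delta)$, since $\mathbb E_0u^2=\mathbb E_1(u^2/w)=\sigma^2<\infty$. Applying Cauchy–Schwarz given $X$, the complement of $D$ contributes at most
$$\sigma\,\mathbb E_0\big[\kappa_\epsilon(w)\operatorname{var}_0(V\mid X)^{1/2}\big]\le\sigma\{\delta\,\mathbb E_0\kappa_\epsilon(w)^2\}^{1/2}.$$
Let $\delta\to0$ and then $\epsilon\to0$.

*Lower bounds.* Let $\zeta$ be a bounded odd function, and let $d(w)\ge0$ with $d(w)/w$ bounded. Take $\operatorname{sgn}0=1$. For small $\epsilon$, label the controls by
$$V=w+\epsilon\,d(w)\operatorname{sgn}\{F'(w)\}\,\zeta(u).$$
For the treated, consider $V^\circ=w-\epsilon\,d(w)\operatorname{sgn}\{f'(w)\}\zeta(u)$. By symmetry, $V^\circ$ has the conditional law of the control labels. This is within total variation distance $O(\epsilon)$ of the law required by (5), uniformly in $X$. A maximal coupling therefore gives a labeling with $P_1(V\ne V^\circ)=O(\epsilon)$.

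Since $f(V)-f(w)=O(\epsilon)$ uniformly, dominated convergence in (17) gives
$$\Xi(V)=\epsilon\,\mathbb E_0\{d(w)\kappa(w)\}\,\mathbb E\{u\zeta(u)\}+o(\epsilon).$$
For the marginal sensitivity model, take $d=w$, $\zeta(u)=u/|u|$ and $\epsilon=1-1/\Lambda$. For the variance-based model, the cost is $\epsilon^2\,\mathbb E_0d^2\,\mathbb E\zeta^2$, which we set equal to $\delta$. Take $d=\kappa(w)\mathbb 1\{w>1/j\}$, let $\zeta$ clip $u$ at $\pm j$, and let $j\to\infty$ after $\delta\to0$. This proves (16).

For a rule applied to the observed weights, use (7) in place of (17). The same bounds apply with $f$ in place of $F'$ and with no treated term. Finally, $f=F'-vf'$ implies $\kappa\ge f$, with equality exactly where $F'\ge0\ge f'$. Since $p>0$, this gives the last assertion. $\square$

### A.7 Theorem 4.4 (Impact at Large Effects)

**Proof of (a).** Take $\sigma=1$. Since $T(s)/s\sim\sqrt{2\log(1/s)}$ as $s\to0$, the equation $\xi_\Lambda=\tau$ gives $\log\tilde\Lambda\sim\tau^2/2$. Put
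$$\beta=\min(\gamma,\tfrac12),\qquad\theta=\beta(1-\beta)/\gamma,\qquad M=\sup_v(1+v)^\gamma f(v)<\infty.$$
The claimed limit is $\theta$. Below, $c$ denotes a positive constant that does not depend on $\tau$ or $\Lambda$.

*Lower bound.* Every labeling in the model has $b:=\mathbb E_1f(V)\ge c\Lambda^{-\gamma}$. For $\gamma<1$, this follows from $V\le\Lambda w$. For $\gamma=1$, choose $v_0>0$ with $f\ge f(0)/2$ on $[0,v_0]$. Then $V\ge w/\Lambda$ and Markov's inequality give
$$b=\mathbb E_0F(V)\ge\frac{f(0)}{2\Lambda}\,\mathbb E_0\{w(1-w/v_0)_+\}.$$

Let $\zeta_1=f(V)/b$ and $\zeta_0=F(V)/b$, so that $\mathbb E_z\zeta_z=1$, and put $H_z=\mathbb E_z(\zeta_z\log\zeta_z)$. The entropy inequality $t\,\mathbb E_z(\zeta_zu)\le H_z+t^2/2$, valid for all real $t$, gives $|\mathbb E_z(\zeta_zu)|\le\sqrt{2H_z}$. By (5),
$$\beta H_0+(1-\beta)H_1=\mathbb E_1\big[\zeta_1\log\{V^\beta f(V)/b\}\big]\le\log(M/b)\le\gamma\log\Lambda+O(1).$$
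By Cauchy–Schwarz,
$$\Big(\frac{\Xi(V)}b\Big)^2\le\big(\sqrt{2H_0}+\sqrt{2H_1}\big)^2\le\frac{2\{\beta H_0+(1-\beta)H_1\}}{\beta(1-\beta)}\le\frac{2\log\Lambda}\theta+O(1).$$
Thus (6) gives $\log\tilde\Lambda_f^*\ge\theta\tau^2/2-O(1)$.

*Upper bound.* Fix $\theta'>\theta$ and set $\log\Lambda=\theta'\tau^2/2$. Let
$$s_1=1-\Phi(\beta\tau+1),\qquad s_0=1-\Phi\{(1-\beta)\tau+1\}\le s_1.$$
Give the label $ws_1/s_0$ to the lowest fraction $s_1$ of the treated and the highest fraction $s_0$ of controls. This label is allowed for large $\tau$, because $\log(s_1/s_0)=(1-2\beta)\tau^2/2+O(\tau)$ and $1-2\beta<\theta$.

The mean effect in this class is at most $-2$. Its retained weight is
$$s_1\,\mathbb E_1f(ws_1/s_0)\ge c\,s_0^\beta s_1^{1-\beta}=\exp\{-\gamma\theta\tau^2/2+O(\tau)\}.$$
The inequality holds because either $\beta=\gamma<1/2$, or $\beta=1/2$ and $s_0=s_1$.

Give all remaining units the label $w(1-s_1)/(1-s_0)\in[w/2,w]$, and split it onto $\{w/\Lambda,\Lambda w\}$. The mean effect in both resulting classes is
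$$\tau+\frac{T(s_1)}{1-s_1}+\frac{T(s_0)}{1-s_0}\le\tau+2.$$
Their total retained weight is at most
$$\Lambda^{-1}+\mathbb E_1f(\Lambda w)\le\Lambda^{-1}+M\Lambda^{-\gamma}\,\mathbb E_0w^{1-\gamma}\le(1+M)e^{-\gamma\theta'\tau^2/2}.$$
For large $\tau$ the first class dominates, so $N(V)<0$ and $\log\tilde\Lambda_f^*\le\theta'\tau^2/2$. $\square$

**Proof of (b).** By (7) and Cauchy–Schwarz, $\tilde\delta\ge\tau^2/\sigma^2$ and $\tilde\delta_{trim}\ge\rho^2\tau^2/\sigma^2$. Write $\delta_m=\mathbb E_0[w(m-w)_+]$ and $K=f(V)$.

Where $w<m$, give the label $m$ to all treated units and to the top fraction $w/m$ of controls, and give $0$ to the other controls. Elsewhere put $V=w$. The cost is $\delta_m$. Among the units labeled $m$, retain only the lowest fraction $s$ of the treated and the highest fraction $sw/m$ of all controls. Their mean effect is at most $\tau-2Q(1-s)$, which is negative for small $s$. Hence $\tilde\delta^*_{trim}\le\delta_m$ for every $\tau$.

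Conversely, every labeling satisfies $V^2\ge mV(1-K)$. Taking conditional expectations,
$$\operatorname{var}_0(V\mid X)\ge w(m-w)-m\,\mathbb E_0(VK\mid X).$$
Integrating over $\{w<m\}$ shows that a cost of at most $\delta<\delta_m$ forces $\mathbb E_1K\ge(\delta_m-\delta)/m$. Moreover, $\Xi(V)\le(m+1)\mathbb E|u|$, since $VK\le m$. By (6), $\underline N>0$ for all sufficiently large $\tau$. $\square$
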